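\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\up}{\operatorname{up}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\XAC}{\mathcal X_{\rm AC}}
\newcommand{\YAC}{\mathcal Y_{\rm AC}}
\newcommand{\Dt}{\widetilde{\mathbf D}}
\newcommand{\RE}{\mathbf R_E}
\newcommand{\uf}{\underline f}
\newcommand{\uv}{\underline v}

\begin{document}

\title{Anchored Second-order Cone Relaxations for the Original Optimal Power Flow and the Full TSO-DSO Flexibility Region in Radial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The augmented relaxed optimal power flow (AR-OPF) is a cone program for radial networks whose exactness can be certified ex ante. However, the certificate of Liu and Paolone needs a monotone cost of the TSO-DSO exchange, and it covers only the operating points that the augmentation retains. This paper embeds the AR-OPF in a family of cone programs indexed by a vector called the anchor. We assume the standard condition on line shunts, which is automatic when there are none. First, suppose that the sensitivity matrix of the AR-OPF has spectral radius below $1/2$, as the conditions of Liu and Paolone imply. With an explicit voltage margin and penalty, every member of the family is then exact for any convex exchange cost, and some member attains the global optimum of the original OPF. Under an additional convex margin condition, a member within $\delta$ of that optimum is found with a number of operations polynomial in the network size, the magnitudes of the data, the inverse margin, and $1/\delta$. Second, without the spectral condition, the whole AC flexibility region (FR) is a union of explicit convex sets, and it is star-shaped whenever one cone program is feasible. If that program is strictly feasible, a convex subset of the FR with at least $(1-\delta)^2$ times the largest possible area is computable in the same sense. Exact membership in the FR remains NP-hard under all these assumptions.
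\end{abstract}

\section{Introduction}

A distribution system operator (DSO) that controls generators, storage and loads can offer the transmission system operator (TSO) a range of active and reactive power exchanges. The exchanges that can be delivered without violating a network limit form the flexibility region (FR) \cite{silva}. The TSO needs a convex description of this set in which every point is deliverable, while the DSO wants that description to give up as little flexibility as possible. Meeting both requirements is difficult because the FR is the projection of a nonconvex set and need not be convex itself \cite{pozo}.

\subsection{Exact Relaxations and Flexibility Aggregation}

Nonlinear boundary tracing \cite{silva} produces feasible points but does not certify the points between them. Second-order cone programming (SOCP) is a basis for such certificates when the relaxation is exact. Gan \emph{et al.} \cite{gan} proved exactness under a path condition, after imposing the upper voltage limits on a lossless model. Nick \emph{et al.} \cite{nick} included line shunts and ampacity limits. They restricted the original optimal power flow (O-OPF) to an augmented problem (A-OPF), whose relaxation is the AR-OPF. Liu and Paolone \cite{liu} weakened the exactness conditions of \cite{nick}, admitted costs that increase with both components of the exchange, and proved that a losses-regularized boundary encloses only feasible points. More recently, Dai \cite{dai} gave regional exactness certificates for shunt-free networks, which are evaluated at a KKT point of the nonconvex problem.

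A second line of work builds convex problems around a reference point. Lee \emph{et al.} \cite{lee} certify feasible injections by applying Brouwer's theorem to a box. Nazir and Almassalkhi \cite{nazir} bound the squared branch currents from below by a tangent plane and update its base point iteratively. Penalties that vanish at a reference point are used in \cite{wei,madani}. Our formulation combines these three devices with the AR-OPF. Finally, discretization methods \cite{bienstock,dvijotham} approach the global optimum on trees, but their solutions satisfy the constraints only approximately. Exact AC feasibility on trees is NP-hard \cite{lehmann}.

\subsection{Contribution of the Paper}

This paper extends the exactness theorem of \cite{liu} from the A-OPF to the O-OPF, and its interior-feasibility result from a regularized region to the whole FR. All results assume the shunt condition \eqref{C1} of \cite{liu}.

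\begin{enumerate}
\item \textit{Exactness for the original problem:} We replace the other three conditions of \cite{liu} by the single weaker condition $\rho(\mathbf E)<1/2$ and drop the monotonicity of the cost. The program gains a voltage margin and a penalty, both of which can be taken to be zero in the setting of \cite[Th.~1]{liu}. It is exact for every anchor and globally optimal for the O-OPF for some anchor. Under a convex margin condition, a $\delta$-optimal anchor is computable with polynomially many operations, in the sense stated in Theorem~\ref{thm-main}.

\item \textit{Structure of the whole FR:} With no condition on $\mathbf E$, each anchor yields an explicit convex subset of the FR, and these subsets cover it. If one further cone program is feasible, the FR is star-shaped and therefore has no holes (Theorem~\ref{thm-FR}).

\item \textit{Nearly largest convex FR:} If that program is strictly feasible, we compute a certified convex subset of the FR whose area is within a factor $(1-\delta)^2$ of the best possible (Theorem~\ref{thm-approx}). Exact membership in the FR is NP-hard even when all our conditions hold (Proposition~\ref{prop-hard}).
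\end{enumerate}

\section{Problem Statement}

\subsection{Notations and Definitions}

Labels with the prefixes ``R.'' and ``L.'' refer to \cite{nick} and \cite{liu}, respectively. The network is a tree rooted at the slack bus $0$, whose only neighbor is bus $1$. Line $l\in\mathcal L=\{1,\dots,L\}$ joins bus $\up(l)$ to bus $l$. It has impedance $z_l=r_l+jx_l$ with $r_l,x_l>0$, and shunt susceptance $b_l\ge0$ at each end. We set $\mathbf G_{l,m}=1$ if $l=\up(m)$ and $0$ otherwise, $\mathbf H=(\mathbf I-\mathbf G)^{-1}$, and $B=(\mathbf I+\mathbf G)b$. The absorptions $s=p+jq$ range over a compact box $\mathcal S$ with lower corner $s^{\min}$. The squared slack voltage satisfies $0<v^{\min}\le v_0\le v^{\max}$.

Inequalities, moduli, positive parts, and squares of vectors are entrywise, and $\circ$ is the entrywise product. An inequality between complex numbers applies to the real and imaginary parts separately. We identify $\mathbb C$ with $\mathbb R^2$.

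Given squared series currents $g\in\mathbb R^L$ and squared voltages $u\in\mathbb R^L$, with $u_0:=v_0$, define the flows from the leaves upward:
\begin{equation}\label{eq-flows}
\begin{aligned}
S_l^b&=s_l+\textstyle\sum_m\mathbf G_{l,m}S_m^t, & S_l^o&=S_l^b-jb_lu_l,\\
S_l^c&=S_l^o+z_lg_l, & S_l^t&=S_l^c-jb_lu_{\up(l)} .
\end{aligned}
\end{equation}
The superscripts $t,b$ mark the line terminals, and $c,o$ mark the input and output of the series element. We write these flows as $S^k[s,g,u]$, with real and imaginary parts $P^k,Q^k$. By induction on the tree,
\begin{equation}\label{eq-mono}
g\le g',\ u\ge u'\ \Longrightarrow\ S^k[s,g,u]\le S^k[s,g',u'].
\end{equation}
The voltage equation is
\begin{equation}\label{eq-volt}
u_l=u_{\up(l)}-2\Re(z_l^*S_l^c)+|z_l|^2g_l .
\end{equation}
Together with \eqref{eq-flows}, it implies
\begin{equation}\label{eq-ends}
|S_l^o|^2-g_lu_l=|S_l^c|^2-g_lu_{\up(l)} .
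\end{equation}

Let $\mathbf M=2\diag(x)\mathbf H\diag(B)$, and let $\rho$ denote the spectral radius. Throughout the paper we assume
\begin{equation}
\rho(\mathbf H^\top\mathbf M)<1. \tag{C1'}\label{C1}
\end{equation}
Then $\mathbf C:=(\mathbf I-\mathbf G^\top-\mathbf M)^{-1}=\sum_{n\ge0}(\mathbf H^\top\mathbf M)^n\mathbf H^\top$ is nonnegative, and so are
$$
\begin{aligned}
\mathbf N&=\diag(r)(2\mathbf H-\mathbf I)\diag(r)\\
&\quad+\diag(x)(2\mathbf H-\mathbf I)\diag(x),\\
\mathbf D&=\mathbf C\mathbf N,\qquad \mathbf A=\mathbf H\diag(r),\\
\mathbf F&=\mathbf H\diag(x)+\mathbf H\diag(B)\mathbf D .
\end{aligned}
$$
Substituting $S^c=\mathbf H(s+z\circ g-jB\circ u)$ in \eqref{eq-volt} shows that \eqref{eq-flows} and \eqref{eq-volt} have a unique solution $u=v[s,g]$, which is affine in $(s,g)$. With $S^k[s,g]:=S^k[s,g,v[s,g]]$,
\begin{equation}\label{eq-affine}
\begin{aligned}
v[s,g]&=v[s,0]-\mathbf Dg,\\
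S^c[s,g]&=S^c[s,0]+(\mathbf A+j\mathbf F)g .
\end{aligned}
\end{equation}
Put $\Phi_l(s,g):=|S_l^c[s,g]|^2/v_{\up(l)}[s,g]$. The AC power flow equations then read $f=\Phi(s,f)$.

The O-OPF feasible set $\XAC$ is the compact set of power flow solutions $(s,f)$ such that $s\in\mathcal S$ and
\begin{equation}\label{eq-limits}
\begin{gathered}
v^{\min}\le v_l\le v^{\max},\qquad S_l^t\le S_l^{\max},\\
|S_l^t|^2\le I_l^{\max}v_{\up(l)},\qquad |S_l^b|^2\le I_l^{\max}v_l .
\end{gathered}
\end{equation}
Here $S^{\max}$ is the technical cap of (R.12.g). It can be chosen redundant, for instance as $(1+j)\sqrt{I_l^{\max}v^{\max}}$. The exchange is $y=S_1^t$, and the FR $\YAC$ is the set of exchanges of the points of $\XAC$. The O-OPF minimizes
$$
J(s,y)=\textstyle\sum_l\mathcal C_l(s_l)+\Psi(y)
$$
over $\XAC$, where $\mathcal C_l$ and $\Psi$ are finite convex functions on $\mathbb R^2$. Its global minimum is $J^\star$.

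\subsection{Scope of the Existing Exactness Result}

Let $\Omega\supseteq\XAC$ be the convex set of pairs $(s,g)$ with $s\in\mathcal S$, $g\ge0$, $v^{\min}\le v[s,g]\le v^{\max}$, and $S^c[s,g]\le S^{\max}+jv^{\max}b$. Fix vectors $\pi,\varrho$ such that $|P^c|\le v^{\min}\pi$ and $|Q^c|\le v^{\min}\varrho$ on $\Omega$. The vectors (R.3) and (R.4) qualify, because $S^c\ge\mathbf H(s^{\min}-jv^{\max}B)$ on $\Omega$. The sensitivity matrix is
$$
\mathbf E=2\diag(\pi)\mathbf A+2\diag(\varrho)\mathbf F+\diag(\pi^2+\varrho^2)\mathbf D .
$$
Since $\mathbf D=\mathbf G^\top\mathbf D+\mathbf M\mathbf D+\mathbf N\ge\mathbf G^\top\mathbf D$, differentiation with \eqref{eq-affine} gives $|\partial\Phi/\partial g|\le\mathbf E$ on $\Omega$. Hence, as in \cite{nick},
\begin{equation}\label{eq-lip}
|\Phi(s,g)-\Phi(s,g')|\le\mathbf E|g-g'|
\end{equation}
whenever $(s,g),(s,g')\in\Omega$.

Let $\RE=\sum_{n\ge1}\mathbf E^n$, and let $\mathbf a_P^\top,\mathbf a_Q^\top$ be the first rows of $\mathbf A,\mathbf F$. The remaining conditions of \cite{liu} are
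\begin{align}
&\rho(\mathbf E)<1; \tag{C2'}\label{C2}\\
&\mathbf D\RE\le\mathbf D; \tag{C3'}\label{C3}\\
&\mathbf a_P^\top\RE<\mathbf a_P^\top. \tag{C4'}\label{C4}
\end{align}
Under \eqref{C1}--\eqref{C3}, \textit{Theorem L.1} recovers an AC feasible point with the same $s$ from each AR-OPF feasible point. If \eqref{C4} also holds and $\Psi$ is a strictly increasing function of $P_1^t$, it shows that each AR-OPF optimum is exact. Two limitations remain.
\begin{itemize}
\item An exact optimum solves the A-OPF only. \textit{Theorem L.1} also asserts optimality for the O-OPF, but Section~\ref{sec-two-bus} gives a counterexample to that assertion.
\item Non-monotone costs, which occur in boundary tracing and set-point tracking, are not covered. The losses regularization used for tracing in \cite{liu} moves the optimum and can shrink the certified region.
\end{itemize}

\section{Exactness of the Anchored AR-OPF}

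\subsection{Formulation}

The AR-OPF bounds the squared currents from below by zero. We use instead the identity
\begin{equation}\label{eq-tangent}
\frac{|\zeta|^2}{u}=2\Re(a^*\zeta)-|a|^2u+u\Big|\frac{\zeta}{u}-a\Big|^2,\qquad u>0 .
\end{equation}
Fix an \emph{anchor} $a\in\mathbb C^L$, a matrix $\Dt\ge\mathbf D$, and weights $w\ge0$. The variables are $\omega=(s,f,\uf,\bar f)$. They determine the affine quantities
$$
\begin{gathered}
v=v[s,f],\quad \bar v=v[s,\uf],\quad \uv=\bar v-\Dt(f-\uf),\\
S^k=S^k[s,f],\quad \hat S^k=S^k[s,\uf],\quad \bar S^k=S^k[s,\bar f,\uv],
\end{gathered}
$$
with $\bar v_0=\uv_0=v_0$. Let $\mathcal R_l^k$ be the axis-parallel rectangle with opposite corners $\hat S_l^k$ and $\bar S_l^k$, and put $m_l^k=\max\{|\zeta|^2:\zeta\in\mathcal R_l^k\}$. The \emph{anchored AR-OPF} minimizes
$$
J_w(\omega)=J(s,S_1^t)+w^\top(f-\uf)
$$
over the set $\mathcal X(a)$ defined, for all $l\in\mathcal L$, by
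\begin{subequations}\label{eq-X}
\begin{align}
&s\in\mathcal S,\quad \uf\le f,\quad S^c\le\bar S^c, \label{Xa}\\
&v^{\min}\le\uv,\quad \bar v\le v^{\max},\quad \bar S^t\le S^{\max}, \label{Xb}\\
&\Phi(s,f)\le f, \label{Xc}\\
&m_l^c/\uv_{\up(l)}\le\bar f_l,\quad m_l^o/\uv_l\le\bar f_l, \label{Xd}\\
&m_l^t/\uv_{\up(l)}\le I_l^{\max},\quad m_l^b/\uv_l\le I_l^{\max}, \label{Xe}\\
&\uf_l\le2\Re(a_l^*\zeta)-|a_l|^2\bar v_{\up(l)}\quad\forall\zeta\in\mathcal R_l^c. \label{Xf}
\end{align}
\end{subequations}
Its optimal value is $V(a)$, with $V(a)=+\infty$ if $\mathcal X(a)$ is empty. A point is \emph{exact} if \eqref{Xc} holds with equality. The subset of $\mathcal X(a)$ on which $f=\bar f$ is denoted by $\mathcal X_=(a)$.

By \eqref{Xa},
\begin{equation}\label{eq-order}
\uv=v-(\Dt-\mathbf D)(f-\uf)\le v\le\bar v ,
\end{equation}
so all denominators are positive. Only the four corners of each rectangle need to be checked. Thus \eqref{eq-X} consists of $O(L)$ linear and second-order cone constraints. The set $\mathcal X(a)$ is compact: \eqref{Xb} and \eqref{Xe} bound $\mathbf A\uf$ and $\mathbf A\bar f$, the vector $\mathbf Af$ lies between them, and $\mathbf A$ is invertible.

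For $a=0$, $\Dt=\mathbf D$, $w=0$, and $\uf$ fixed at $0$, this program is the AR-OPF of \cite{nick,liu}.

\subsection{Sufficient Conditions and Main Result}

We replace \eqref{C2}--\eqref{C4} by
\begin{equation}
\rho(\mathbf E)<1/2. \tag{C2''}\label{C2pp}
\end{equation}
When \eqref{C2} holds, $\rho(\RE)=\rho(\mathbf E)/(1-\rho(\mathbf E))$ by the Perron--Frobenius theorem. Since $\mathbf a_P=r>0$, condition \eqref{C4} gives $\rho(\RE)<1$. Hence \eqref{C2} and \eqref{C4} imply \eqref{C2pp}. The converse fails, as shown in Section~\ref{sec-family}.

Let $\Lambda$ be the compact set of all subgradients $\lambda=(\lambda_P,\lambda_Q)$ of $\Psi$ on the disc $|y|^2\le I_1^{\max}v_0$. Put $\mathbf c_\lambda=w+\lambda_P\mathbf a_P+\lambda_Q\mathbf a_Q$. We call $(\Dt,w)$ \emph{admissible} if
\begin{equation}\label{eq-adm}
\Dt\RE\le\Dt,\qquad \mathbf c_\lambda^\top\RE<\mathbf c_\lambda^\top\quad\forall\lambda\in\Lambda .
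\end{equation}
Under \eqref{C2pp} we have $(\mathbf I-\RE)^{-1}\ge0$, and an admissible pair always exists:
\begin{equation}\label{eq-explicit}
\begin{aligned}
\Dt&=\mathbf D+(\mathbf D\RE-\mathbf D)^+(\mathbf I-\RE)^{-1},\\
w^\top&=\mu^\top(\mathbf I-\RE)^{-1}.
\end{aligned}
\end{equation}
Here $\mu\ge0$ is any vector with $\mu^\top>-(\lambda_P\mathbf a_P+\lambda_Q\mathbf a_Q)^\top(\mathbf I-\RE)$ for all $\lambda\in\Lambda$. Multiplying \eqref{eq-explicit} on the right by $\mathbf I-\RE$ verifies \eqref{eq-adm}.

The \emph{anchor of a point} of $\XAC$ is given by $a_l=S_l^c/v_{\up(l)}$. Fix a product $\mathcal A=\prod_l\mathcal A_l$ of closed discs, with centers $a_l^\circ$ and radii $\alpha_l$, that contains all such anchors. One may always take $a_l^\circ=0$ and $\alpha_l=\sqrt{I_l^{\max}/v^{\min}}+b_l$. Let $\mathcal X_=(\mathcal A)=\bigcap_{a\in\mathcal A}\mathcal X_=(a)$. By \eqref{eq-tangent}, this set is obtained by replacing the right side of \eqref{Xf} with
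$$
2\Re(a_l^{\circ*}\zeta)-(|a_l^\circ|^2+\alpha_l^2)\bar v_{\up(l)}-2\alpha_l|\zeta-a_l^\circ\bar v_{\up(l)}| .
$$
The following \emph{margin condition} is therefore tested by one SOCP:
\begin{equation}
\begin{gathered}
\text{some }\omega^\circ\in\mathcal X_=(\mathcal A)\text{ satisfies \eqref{Xb}--\eqref{Xf}}\\
\text{with slack at least }\sigma>0,\text{ for all }a\in\mathcal A .
\end{gathered}\tag{M}\label{M}
\end{equation}

In complexity statements $\omega^\circ$ and $\sigma$ are given. We count real arithmetic operations, square roots, comparisons, and cost evaluations. The parameter $\Theta\ge2$ is an upper bound on:
\begin{itemize}
\item $L$, $1/v^{\min}$, and $1/\sigma$;
\item the moduli of the line parameters, of the limits, and of the entries of $\mathbf C$, $a^\circ$, $\alpha$, $w$, and $\omega^\circ$;
\item the Lipschitz constants of the $\mathcal C_l$ on $\mathcal S$ and of $\Psi$ on the disc $|y|^2\le I_1^{\max}v_0$.
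\end{itemize}

\begin{theorem}[Extension of \textit{Theorem L.1}]\label{thm-main}
Assume \eqref{C1}.
\begin{enumerate}
\item Let $\omega\in\mathcal X(a)$. Suppose either that $f=\bar f$, or that \eqref{C2} holds and $\mathbf D\RE\le\Dt$. Then there is $(s,f^*)\in\XAC$ with the same $s$, and its exchange lies in $\mathcal R_1^t$. If \eqref{C2} holds and $\Dt\RE\le\Dt$, one can choose $f^*$ so that also $(s,f^*,\uf,\bar f)\in\mathcal X(a)$.
\item Assume \eqref{C2pp} and let $(\Dt,w)$ be admissible for the given convex $\Psi$, which need not be monotone. For every anchor, every optimal solution of the anchored AR-OPF is exact and feasible for the O-OPF.
\item Under the assumptions of Item~2), if $\XAC\neq\emptyset$, then
$$\min_{a\in\mathbb C^L}V(a)=J^\star .$$
For a minimizing anchor, every optimal solution of the anchored AR-OPF is a global optimum of the O-OPF.
\item If \eqref{M} holds in addition, then for each $\delta\in(0,1)$ an anchor with $V(a)\le J^\star+\delta$ can be computed with a number of operations polynomial in $\Theta$ and $1/\delta$. Every optimal solution for this anchor satisfies all O-OPF constraints exactly and has cost at most $J^\star+\delta$.
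\end{enumerate}
Items 1) and 2) remain true if further constraints on $(s,\uf,\bar f)$ are added to \eqref{eq-X}.
\end{theorem}

In the setting of \textit{Theorem L.1}, condition \eqref{C3} permits $\Dt=\mathbf D$. There every $\lambda\in\Lambda$ has $\lambda_P>0$ and $\lambda_Q=0$, so \eqref{C4} permits $w=0$. The recovery and exactness statements of that theorem are thus the case $a=0$, $\uf=0$ of Items 1) and 2).

The first three items rest on the following lemma. Its convergence estimate follows the argument of \textit{Lemma L.1}. Given $\omega\in\mathcal X(a)$, call $g\in\mathbb R^L$ \emph{enclosed} if $\uf\le g\le\bar f$ and $v[s,g]\ge\uv$.

\begin{lemma}\label{lem-rec}
Let $\omega\in\mathcal X(a)$ and $d:=f-\Phi(s,f)\ge0$.
\begin{enumerate}
\item[(i)] If $g$ is enclosed, then $\hat S^k\le S^k[s,g]\le\bar S^k$ for all $k$. If also $g=\Phi(s,g)$, then $(s,g)\in\XAC$.
\item[(ii)] If $g$ is enclosed or $g=f$, then $\uf\le\Phi(s,g)\le\bar f$. If also $g\ge0$, then $(s,g)\in\Omega$.
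\item[(iii)] If \eqref{C2} holds and $\mathbf D\RE\le\Dt$, there is an enclosed fixed point $f^*$ of $\Phi(s,\cdot)$ with
\begin{equation}\label{eq-key}
f-f^*\ge(\mathbf I-\RE)d .
\end{equation}
\item[(iv)] If \eqref{C2} holds and $\Dt\RE\le\Dt$, then (iii) applies and $\omega^*:=(s,f^*,\uf,\bar f)\in\mathcal X(a)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Since $g\ge\uf$, we have $\uv\le v[s,g]\le\bar v$. The flow bounds follow from \eqref{eq-mono}. Constraints \eqref{Xb} and \eqref{Xe} then imply \eqref{eq-limits}.

(ii) In both cases $\uv\le v[s,g]\le\bar v$ and $\hat S^c\le S^c[s,g]\le\bar S^c$. For $g=f$ this follows from \eqref{Xa}, \eqref{eq-order} and \eqref{eq-affine}. Now \eqref{Xd} gives $\Phi(s,g)\le\bar f$, while \eqref{eq-tangent} and \eqref{Xf} give $\Phi(s,g)\ge\uf$. The last claim follows from \eqref{Xb}, which yields $\bar S^c\le S^{\max}+jv^{\max}b$.

(iii) Let $f^{(0)}=f$ and $f^{(n+1)}=\Phi(s,f^{(n)})$. We show by induction that $f^{(n)}$ is enclosed for $n\ge1$. Let $n\ge0$ and suppose that $f^{(1)},\dots,f^{(n)}$ are enclosed. The iterates $f^{(0)},\dots,f^{(n)}$ are nonnegative. By (ii), the pairs $(s,f^{(i)})$ with $i\le n$ lie in $\Omega$, and $\uf\le f^{(n+1)}\le\bar f$. Therefore \eqref{eq-lip} gives $|f^{(i+1)}-f^{(i)}|\le\mathbf E^id$ for $i\le n$. Summing over $1\le i\le n$,
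\begin{equation}\label{eq-tail}
|f^{(n+1)}-(f-d)|\le\RE d .
\end{equation}
Part (ii) with $g=f$ also gives $d\le f-\uf$. Hence
$$
\begin{aligned}
v[s,f^{(n+1)}]&\ge v+\mathbf Dd-\mathbf D\RE d\ \ge\ v-(\Dt-\mathbf D)d\\
&\ge v-(\Dt-\mathbf D)(f-\uf)=\uv ,
\end{aligned}
$$
which completes the induction. By \eqref{C2} the increments are summable. The limit $f^*$ is an enclosed fixed point, and \eqref{eq-tail} gives \eqref{eq-key}.

(iv) We have $\mathbf D\RE\le\Dt\RE\le\Dt$, so (iii) applies. Passing from $\omega$ to $\omega^*$ leaves $\bar v$ and $\hat S^k$ unchanged. By \eqref{eq-key}, the new lower voltage bound $\uv^*$ satisfies
$$
\uv^*-\uv=\Dt(f-f^*)\ge\Dt(\mathbf I-\RE)d\ge0 .
$$
Also $\uv^*\le v[s,f^*]$, because $f^*\ge\uf$ and $\Dt\ge\mathbf D$. By \eqref{eq-mono},
$$
\hat S^k\le S^k[s,f^*]\le S^k[s,\bar f,\uv^*]\le\bar S^k .
$$
Thus $\omega^*$ satisfies \eqref{Xa}, and its rectangles lie inside those of $\omega$. Since $\uv^*\ge\uv$, constraints \eqref{Xb} and \eqref{Xd}--\eqref{Xf} are preserved. Constraint \eqref{Xc} holds with equality.
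\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Item~1)]
If $f=\bar f$, the box $[\uf,\bar f]$ is nonempty, and all its points are enclosed by \eqref{eq-order}. By Lemma~\ref{lem-rec}(ii), $\Phi(s,\cdot)$ maps this box continuously into itself. Brouwer's theorem gives an enclosed fixed point. In the other case Lemma~\ref{lem-rec}(iii) gives one. Parts (i) and (iv) of the lemma complete the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Item~2)]
Let $\omega\in\mathcal X(a)$ have exchange $y$, and let $\omega^*$ be the feasible point of Lemma~\ref{lem-rec}(iv), with exchange $y^*$. Choose a subgradient $\lambda$ of $\Psi$ at $y^*$. Since $(s,f^*)\in\XAC$, we have $\lambda\in\Lambda$. Condition \eqref{eq-adm} and $(\mathbf I-\RE)^{-1}\ge0$ give $\mathbf c_\lambda\ge0$. As $S_1^t=S_1^c-jb_1v_0$, equations \eqref{eq-affine} and \eqref{eq-key} yield
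\begin{equation}\label{eq-descent}
\begin{aligned}
J_w(\omega)-J_w(\omega^*)&\ge\lambda^\top(y-y^*)+w^\top(f-f^*)\\
&=\mathbf c_\lambda^\top(f-f^*)\ge\mathbf c_\lambda^\top(\mathbf I-\RE)d .
\end{aligned}
\end{equation}
The last term is positive unless $d=0$. An optimal $\omega$ therefore has $d=0$. The iteration is then constant, so $(s,f)=(s,f^*)\in\XAC$.

The passage to $\omega^*$ does not change $(s,\uf,\bar f)$, which proves the final sentence of the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Item~3)]
The penalty is nonnegative, so \eqref{eq-descent} gives $J_w(\omega)\ge J_w(\omega^*)\ge J^\star$ for every feasible $\omega$. Hence $V(a)\ge J^\star$ for all $a$.

Conversely, let $(s,f)\in\XAC$ have anchor $a$. We claim that
\begin{equation}\label{eq-self}
(s,f,f,f)\in\mathcal X_=(a).
\end{equation}
At this point $\uv=v=\bar v$, and every rectangle is a single point. Constraints \eqref{Xa}--\eqref{Xc} and \eqref{Xe} follow from O-OPF feasibility. Constraint \eqref{Xd} holds with equality by \eqref{eq-ends}, and so does \eqref{Xf} by \eqref{eq-tangent}. This proves \eqref{eq-self}, using only \eqref{C1}.

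The penalty vanishes at this point. Applying \eqref{eq-self} to a global minimizer gives $V(a)=J^\star$. Finally, for any anchor, an optimal solution is O-OPF feasible and has $J\le J_w=V(a)$.
\end{IEEEproof}

\subsection{Computation of a Nearly Optimal Anchor}

We discretize the network in the manner of \cite{bienstock,dvijotham}. The resulting points are only approximately feasible. However, each of them nearly satisfies the convex constraints \eqref{eq-X} for a suitable anchor, and can then be repaired by moving toward $\omega^\circ$.

\begin{lemma}\label{lem-grid}
Assume \eqref{C1} and \eqref{M}, and let $\eta\in(0,1)$. With a number of operations polynomial in $\Theta$ and $1/\eta$, one can compute a list of triples $(y^i,a^i,\omega^i)$ with $\omega^i\in\mathcal X_=(a^i)$ such that:
\begin{enumerate}
\item[(i)] every point of the rectangle $\mathcal R_1^t$ of $\omega^i$ is within distance $\eta$ of $y^i$;
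\item[(ii)] for each $(s,f)\in\XAC$ with exchange $y$, some $i$ satisfies $|y^i-y|\le\eta$ and $J_w(\omega^i)\le J(s,y)+\eta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $h\in(0,1)$ be a mesh size. We write $O^*(h)$ for a quantity bounded in modulus by $h$ times a fixed power of $\Theta$.

\emph{Grid.} Let $s_l$ and $v_l$ range over $h$-nets contained in their boxes. Let $f_l\in h\mathbb Z$ and $S_l^t\in h\mathbb Z+jh\mathbb Z$. By \eqref{eq-limits}, these two variables are bounded on $\XAC$ by a power of $\Theta$, and we truncate the lattices accordingly. Set $S_l^b=s_l+\sum_m\mathbf G_{l,m}S_m^t$ and $S_l^c=S_l^t+jb_lv_{\up(l)}$. The relations of line $l$ are \eqref{eq-volt} with $(g,u)=(f,v)$, the limits \eqref{eq-limits}, and
$$
S_l^c=S_l^b-jb_lv_l+z_lf_l,\quad f_l=\frac{|S_l^c|^2}{v_{\up(l)}},\quad \frac{S_l^c}{v_{\up(l)}}\in\mathcal A_l .
$$
The last relation is violated by the distance to $\mathcal A_l$. On the ranges considered, all residuals have Lipschitz constants polynomial in $\Theta$. Rounding a point of $\XAC$ to the grid therefore violates each relation by at most some $\tau=O^*(h)$. Call a grid assignment \emph{acceptable} if all its violations are at most $\tau$.

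\emph{Dynamic program.} The relations of line $l$ involve only $v_{\up(l)},S_l^t,v_l,f_l,s_l$ and the sum $\sum_m\mathbf G_{l,m}S_m^t$. Proceeding from the leaves, store for each value of $(v_{\up(l)},S_l^t)$ the least nodal cost of an acceptable assignment of line $l$ and its subtree. To fill this table, fix $v_l$ and merge the children of $l$ one at a time, keeping the least cost for each partial sum of their flows. Then enumerate the variables of line $l$. The partial sums lie in the same lattice and are polynomially bounded, so the total work is polynomial in $\Theta$ and $1/h$. For each attainable grid value $y^i$ of $S_1^t$, we obtain a cheapest acceptable assignment.

\emph{Repair.} Let $(s',f')$ be the absorptions and squared currents of that assignment. Let $a_l^i$ be the point of $\mathcal A_l$ nearest to its value of $S_l^c/v_{\up(l)}$, and put $\omega'=(s',f',f',f')$. Residuals in the linear equations \eqref{eq-flows} and \eqref{eq-volt} propagate through products of a fixed number of factors $\mathbf G$, $\mathbf H$, $\mathbf C$ and diagonal matrices of line parameters. Hence $v[s',f']$ and $S^k[s',f']$ differ from the grid values by $O^*(h)$. We take $h$ small enough that $v[s',f']\ge v^{\min}/2$.

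The point $\omega'$ satisfies \eqref{Xa} exactly. Its rectangles are single points, so by \eqref{eq-ends} and \eqref{eq-tangent} it violates \eqref{Xb}--\eqref{Xf} for the anchor $a^i$ by at most some $\tau'=O^*(h)$. Define
$$
\omega^i=(1-\theta)\omega'+\theta\omega^\circ,\qquad \theta=\frac{\tau'}{\tau'+\sigma}=O^*(h).
$$
The constraint functions are convex where the voltages are positive, and $(1-\theta)\tau'-\theta\sigma=0$. Therefore $\omega^i\in\mathcal X_=(a^i)$.

\emph{Error bounds.} The corners of $\mathcal R_1^t$ are affine in $\omega$, so those of $\omega^i$ lie within $O^*(h)$ of $y^i$. Given $(s,f)\in\XAC$, let $y^i$ be its rounded exchange. The rounded point is acceptable, so the nodal cost of $s'$ exceeds that of $s$ by at most $O^*(h)$. The absorptions of $\omega^i$ are within $O^*(h)$ of $s'$, and its penalty is $\theta w^\top(f^\circ-\uf^\circ)=O^*(h)$. Its exchange lies in its rectangle $\mathcal R_1^t$, hence in the disc $|y|^2\le I_1^{\max}v_0$ and within $O^*(h)$ of $y$. Thus $J_w(\omega^i)\le J(s,y)+O^*(h)$. Taking $h$ equal to $\eta$ divided by a sufficiently large fixed power of $\Theta$ proves both claims.
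\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}, Item~4)]
Apply Lemma~\ref{lem-grid} with $\eta=\delta$, and choose $i$ minimizing $J_w(\omega^i)$. Then $V(a^i)\le J_w(\omega^i)\le J^\star+\delta$. By Item~2), every optimal solution for $a^i$ is O-OPF feasible, and its cost $J$ is at most $V(a^i)$.
\end{IEEEproof}

\section{Explicit FR Construction}

\subsection{Convex Covering and Interior Feasibility}

A point of $\mathcal X_=(a)$ locates the exchange only up to a rectangle. To certify one prescribed exchange, we surround it by four such rectangles. Let $\mathcal Z(a)$ be the set of $y=P+jQ$ for which there are $\omega^{00},\omega^{01},\omega^{10},\omega^{11}\in\mathcal X_=(a)$ with
\begin{equation}\label{eq-Z}
\begin{aligned}
\bar P_1^t(\omega^{0k})&\le P\le\hat P_1^t(\omega^{1k}),\\
\bar Q_1^t(\omega^{k0})&\le Q\le\hat Q_1^t(\omega^{k1}),
\end{aligned}\qquad k=0,1 .
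\end{equation}
Define $\mathcal Z(\mathcal A)$ in the same way from $\mathcal X_=(\mathcal A)$. Each of these sets is the projection of a set given by $O(L)$ linear and cone constraints, and is therefore convex. The next theorem holds for any $\Dt\ge\mathbf D$, in particular for $\Dt=\mathbf D$.

\begin{theorem}\label{thm-FR}
Assume only \eqref{C1}.
\begin{enumerate}
\item $\mathcal Z(a)\subseteq\YAC$ for every anchor $a$, and $\YAC=\bigcup_{a\in\mathcal A}\mathcal Z(a)$.
\item The segment from any point of $\mathcal Z(\mathcal A)$ to any point of $\YAC$ lies in $\YAC$. In particular, if $\mathcal Z(\mathcal A)\ne\emptyset$, the FR is star-shaped, hence connected and simply connected.
\end{enumerate}
\end{theorem}

We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map $\Gamma:[0,1]^n\to\mathbb R^n$ has a zero if, for each $i$, $\Gamma_i\le0$ on the face $t_i=0$ and $\Gamma_i\ge0$ on the face $t_i=1$.

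\begin{IEEEproof}
Let $y\in\mathcal Z(a)$. For $t=(t_P,t_Q,t_1,\dots,t_L)\in[0,1]^{L+2}$, put
$$
\begin{aligned}
\omega(t)={}&(1-t_P)\big[(1-t_Q)\omega^{00}+t_Q\omega^{01}\big]\\
&+t_P\big[(1-t_Q)\omega^{10}+t_Q\omega^{11}\big].
\end{aligned}
$$
By convexity, $\omega(t)=(s,\bar f,\uf,\bar f)$ lies in $\mathcal X_=(a)$. The vector $g$ with $g_l=(1-t_l)\uf_l+t_l\bar f_l$ is enclosed for $\omega(t)$. Consider the continuous map
$$
\Gamma(t)=\big(P_1^t[s,g]-P,\ Q_1^t[s,g]-Q,\ g-\Phi(s,g)\big).
$$
If $t_P=0$, then $\omega(t)$ is a convex combination of $\omega^{00}$ and $\omega^{01}$. Lemma~\ref{lem-rec}(i) and \eqref{eq-Z} give $P_1^t[s,g]\le\bar P_1^t(\omega(t))\le P$. If $t_P=1$, they give $P_1^t[s,g]\ge\hat P_1^t(\omega(t))\ge P$. The coordinate $t_Q$ is treated in the same way. By Lemma~\ref{lem-rec}(ii), $g_l-\Phi_l(s,g)$ is nonpositive for $t_l=0$ and nonnegative for $t_l=1$.

Hence $\Gamma$ has a zero. By Lemma~\ref{lem-rec}(i), this zero gives a point of $\XAC$ with exchange $y$. Thus $\mathcal Z(a)\subseteq\YAC$.

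Now let $y$ be the exchange of $(s,f)\in\XAC$, and let $a\in\mathcal A$ be the anchor of this point. By \eqref{eq-self}, four copies of $(s,f,f,f)$ satisfy \eqref{eq-Z}. So $y\in\mathcal Z(a)$, which proves Item~1). The convex set $\mathcal Z(a)\subseteq\YAC$ also contains $\mathcal Z(\mathcal A)$, which proves Item~2).
\end{IEEEproof}

Item~2) adds an interior guarantee to nonlinear boundary tracing. Any AC feasible sample $y$, whether optimal or not, certifies the whole set $\operatorname{conv}(\mathcal Z(\mathcal A)\cup\{y\})$. The next statement applies even when $\mathcal Z(\mathcal A)$ is empty.

\begin{proposition}[Extension of \textit{Proposition L.3}]\label{prop-wind}
Assume \eqref{C1}, \eqref{C2}, and $\mathbf D\RE\le\Dt$. Consider a closed continuous curve in $\XAC$ whose absorptions all lie in the projection $\mathcal S(a)$ of one set $\mathcal X(a)$. Every point around which its exchange has nonzero winding number belongs to $\YAC$.
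\end{proposition}

\begin{IEEEproof}
If $(s,f),(s,f')\in\XAC$, then $|f-f'|\le\mathbf E|f-f'|$ by \eqref{eq-lip}, so $f=f'$ by \eqref{C2}. The compact set $\XAC$ is thus the graph of a continuous function of $s$. By Theorem~\ref{thm-main}, Item~1), this function is defined on the convex set $\mathcal S(a)$. Contracting the absorptions to a point of $\mathcal S(a)$ contracts the exchange curve within $\YAC$. Its winding number around any point outside $\YAC$ is therefore zero.
\end{IEEEproof}

\textit{Proposition L.3} is the case of the losses-regularized optimizers, with $a=0$ and $\Dt=\mathbf D$. To see that they form a continuous curve, apply the midpoint argument of \textit{Lemma L.3} on every line. Two optimizers and their midpoint are all exact, which by \eqref{eq-tangent} forces them to have the same anchor. The anchor determines $(s,f)$ recursively from the slack bus. So the optimal $(s,f)$ is unique, and by compactness it is continuous in the tracing direction.

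\subsection{FR Approximation Algorithm}

Suppose that $\mathcal Z(\mathcal A)$ contains a square $\mathcal Q=y^\circ+[-\kappa,\kappa]^2$ with $0<\kappa\le1$. This and \eqref{M} both hold if the program defining $\mathcal Z(\mathcal A)$ is strictly feasible, by which we mean that \eqref{Xb}--\eqref{Xf} and \eqref{eq-Z} can all be satisfied strictly. The last step of Algorithm~\ref{alg} uses the algorithm of Chang and Yap \cite{changyap}, which finds a convex polygon of largest area inside a simple $n$-gon with $O(n^7)$ real operations.

\begin{algorithm}[ht]
\caption{Certified convex FR approximation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\omega^\circ$, $\sigma$, $\mathcal Q$, and $\delta\in(0,1)$
\STATE Set $\eta\gets\delta\kappa/2$
\STATE Compute the points $y^i$ of Lemma~\ref{lem-grid}, with zero costs and $w=0$
\STATE Set $\mathcal Q_i\gets(1-\delta)y^i+\delta y^\circ+[-\eta,\eta]^2$ for each $i$
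\STATE Set $\mathcal K\gets\bigcup_i\operatorname{conv}(\mathcal Q\cup\mathcal Q_i)$
\STATE \textbf{return} $\mathcal K$ and a convex polygon $\mathcal H\subseteq\mathcal K$ of largest area
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-approx}
Assume \eqref{C1}, \eqref{M}, and $\mathcal Q\subseteq\mathcal Z(\mathcal A)$. Algorithm~\ref{alg} uses a number of operations polynomial in $\Theta$, $1/\kappa$, and $1/\delta$. Its output satisfies
$$
(1-\delta)\YAC+\delta y^\circ\subseteq\mathcal K\subseteq\YAC ,
$$
and the area of $\mathcal H$ is at least $(1-\delta)^2$ times that of any convex subset of $\YAC$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem-grid}(i) and Theorem~\ref{thm-main}, Item~1), each $y^i$ is within $\eta$ of some $y\in\YAC$. Since $2\eta=\delta\kappa$, we get $\mathcal Q_i\subseteq(1-\delta)y+\delta\mathcal Q$. This set lies in $\YAC$ by Theorem~\ref{thm-FR}. Every point of $\operatorname{conv}(\mathcal Q\cup\mathcal Q_i)$ is on a segment from $\mathcal Q$ to $\mathcal Q_i$, so the same theorem gives $\mathcal K\subseteq\YAC$.

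Conversely, each $y\in\YAC$ is within $\eta$ of some $y^i$ by Lemma~\ref{lem-grid}(ii). Then $(1-\delta)y+\delta y^\circ\in\mathcal Q_i$. In particular, $\mathcal K$ contains a copy of each convex subset of $\YAC$ scaled by $1-\delta$, which gives the area bound.

Finally, $\mathcal K$ is a union of convex polygons that have at most eight vertices each and share the interior point $y^\circ$. It is therefore a simple polygon, and its number of vertices is at most quadratic in the length of the list. The operation count follows from Lemma~\ref{lem-grid} and \cite{changyap}.
\end{IEEEproof}

\section{Analytical Examples}

\subsection{Illustrative two-bus network}\label{sec-two-bus}

Take one line with $z=0.002+0.1j$ and $b=0$. Let $v_0=v^{\max}=1$, $v^{\min}=0.9$, $I^{\max}=2$, $S^{\max}=1.08+0.18j$, $q=0$, and $p\in[-1,1]$. Then $\pi=1.2$, $\varrho=0.2$, and $\mathbf E<0.06$, so \eqref{C1}--\eqref{C4} hold.

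The squared voltage $v_1$ is a root of $v^2-(1-2rp)v+|z|^2p^2$. This polynomial is negative at $0.9$, so exactly one root exceeds $0.9$. That root is at most $1$ if and only if $2rp+|z|^2p^2\ge0$. The other limits are inactive, because $f=p^2/v_1<1.12$. The feasible absorptions are therefore
$$
p\in[-1,-2r/|z|^2]\cup[0,1],\qquad 2r/|z|^2\approx0.4 .
$$
The AR-OPF requires $\bar v=1-2rp\le1$, that is, $p\ge0$. For the cost $J=P_1^t$ its optimal value is $0$, whereas $J^\star<-0.99$. An exact AR-OPF optimum can thus be far from optimal for the O-OPF. By Theorem~\ref{thm-main}, Item~3), a suitable anchor closes this gap, even with $\Dt=\mathbf D$ and $w=0$.

Since $p\le P_1^t\le p+0.003$, this FR is also disconnected. The hypothesis $\mathcal Z(\mathcal A)\neq\emptyset$ in Theorem~\ref{thm-FR} therefore cannot be replaced by \eqref{C1}--\eqref{C4}.

\subsection{Networks of arbitrary size}\label{sec-family}

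The following class shows that our conditions can hold simultaneously on any tree, with any $r/x$ ratios. Let $b=0$, $v_0=1$, $v^{\min}=0.9$, and $v^{\max}=1.1$. Choose $\nu_l\ge\max_{\mathcal S}|s_l|$, and suppose that the downstream capacities $\xi=\mathbf H\nu$ are positive. Let $S^{\max}=\frac98(1+j)\xi$ and $I^{\max}\ge(3\xi/4)^2$.

\begin{proposition}\label{prop-family}
Suppose that $\sum_l|z_l|\xi_l\le0.06$ along every path from the slack bus. Suppose also that, for each of the four quadrants, some $s\in\mathcal S$ has $|\mathbf Hs|\le\xi/2$ and has $\sum_ls_l$ in that quadrant, with both coordinates at least $\xi_1/5$ in modulus. Take $\pi=\varrho=1.25\xi$, $a^\circ=0$, $\alpha=\xi/0.9$, and $\Dt$ equal to $\mathbf D$ or given by \eqref{eq-explicit}. Then \eqref{C1}, \eqref{C2pp}, and \eqref{M} hold, and $\mathcal Z(\mathcal A)\supseteq\xi_1[-0.14,0.02]^2$.
\end{proposition}

\begin{IEEEproof}
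Condition \eqref{C1} holds because $\mathbf M=0$. On $\XAC$, \eqref{eq-flows} and \eqref{eq-ends} give $\sqrt{f_l}\le\nu_l/\sqrt{v_l}+\sum_m\mathbf G_{l,m}\sqrt{f_m}$, so $f\le\xi^2/0.9$. Hence $\mathcal A$ contains all anchors of $\XAC$, and the cap $S^{\max}$ is redundant. The choice of $\pi,\varrho$ is valid because $|P^c|,|Q^c|\le\frac98\xi$ on $\Omega$.

Writing one factor of $\xi^2$ as $\mathbf H\nu$ and exchanging sums gives
$$
\mathbf H(|z|\circ\xi^2)\le0.06\,\xi .
$$
Since $\mathbf C=\mathbf H^\top$ and $\mathbf N\le2\diag(|z|)\mathbf H\diag(|z|)$, we get $\mathbf D\xi^2\le2(0.06)^2=0.0072$. Therefore
$$
\mathbf E\xi^2\le(2.5\sqrt2\cdot0.06+3.125\cdot0.0072)\,\xi^2<\xi^2/4 .
$$
This proves \eqref{C2pp}. It also gives $\RE\xi^2\le\xi^2/3$ and $(\mathbf I-\RE)^{-1}\xi^2\le\frac32\xi^2$, so $(\Dt-\mathbf D)\xi^2\le\frac32\mathbf D\RE\xi^2\le0.0036$.

For each of the four vectors $s$, take $\omega=(s,\xi^2,-3\xi^2,\xi^2)$, which satisfies \eqref{Xa}. Every point of $\mathcal R_l^k$ is within $0.18\xi_l$ of $(\mathbf Hs)_l$, so its modulus is at most $0.68\xi_l$. Moreover $|v[s,0]-1|\le0.06$, whence
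$$
\begin{aligned}
\bar v&\le1.06+3\cdot0.0072<1.09,\\
\uv&\ge0.94-0.0072-4\cdot0.0036>0.91 .
\end{aligned}
$$
Thus \eqref{Xb} holds strictly. So do \eqref{Xc}--\eqref{Xe}, since $0.68^2/0.9<0.52<9/16$. So does \eqref{Xf} for all $a\in\mathcal A$, since $2\cdot0.68/0.9+1.1/0.81<2.9$. This proves \eqref{M} with $\sigma=0.01\min\{1,\min_l\xi_l^2\}$.

Finally, in each coordinate, $\bar S_1^t$ exceeds $\sum_ls_l$ by at most $0.06\xi_1$, and $\hat S_1^t$ falls short of it by at most $0.18\xi_1$. Hence \eqref{eq-Z} holds on the stated square.
\end{IEEEproof}

For example, for the boxes $|p_l|,|q_l|\le\nu_l/\sqrt2$ one may take $s=(\pm1\pm j)\nu/4$. Condition \eqref{C4} can fail in this class. For two lines in series, $(\mathbf a_P^\top\RE)_2\ge2r_1\varrho_1x_2$, which exceeds $(\mathbf a_P)_2=r_2$ when $r_2$ is small.

\subsection{Hardness of exact computation}

The following reduction uses a star network, as does that of \cite{lehmann}. Our instances have only one fixed voltage magnitude, are feasible, and have a star-shaped FR.

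\begin{proposition}\label{prop-hard}
For the networks of Proposition~\ref{prop-family}, deciding whether a given exchange belongs to $\YAC$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $J^\star$ within $\delta$ on this class in time polynomial in $\Theta$, the input length, and $\log(1/\delta)$.
\end{proposition}

\begin{IEEEproof}
\textsc{Partition} asks whether given positive integers $N_2,\dots,N_L$ split into two sets of equal sum, and it is NP-complete \cite{garey}. We may assume that the integers are within a factor of two of each other. Indeed, appending as many zeros as there are integers, and then adding one plus the original total to every entry, preserves the answer. Put $N=\sum_lN_l$ and $n_l=N_l/N\ge1/(2L)$.

Let $\epsilon=0.01$, $v^*=0.9802$, and $\chi=v^*\epsilon/(1+\epsilon^2)$. Take $z_1=\epsilon(1+j)$, $p_1=-0.01$, and $|q_1|\le0.98$. Attach buses $2,\dots,L$ to bus $1$, with
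$$
z_l=(1+j)\chi/n_l,\quad q_l=0,\quad p_l/n_l\in[-1-\epsilon,1-\epsilon].
$$
Set $\nu_1=0.99$, $\nu_l=1.01n_l$, and $I^{\max}=2\xi^2$. Then $\xi_1=2$, and all path sums are below $0.043$. Proposition~\ref{prop-family} applies with $q_1=\pm\frac12$ and $p_l=\pm n_l/2$, where all leaves take the same sign.

Suppose that $y=j$. Then $f_1=1$, $v_1=v^*$, and $S_1^b=-0.01+0.99j$. Write $S_l^t=n_l(\phi_l+j\psi_l)$ for a leaf. Its power flow equations are
\begin{equation}\label{eq-leaf}
v_1\psi_l=\chi(\phi_l^2+\psi_l^2),\qquad \phi_l-\psi_l=p_l/n_l .
\end{equation}
For $v_1=v^*$, the first equation describes a circle through $(0,0)$ and $(\pm1,\epsilon)$. The ampacity limit gives $\phi_l^2+\psi_l^2<2.25$. This confines the point to a convex lower arc of the circle, along which $\phi_l-\psi_l$ increases with $\phi_l$. The bounds on $p_l$ therefore read $|\phi_l|\le1$, and convexity gives $\psi_l\le\epsilon|\phi_l|$. The power balance at bus $1$ requires
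\begin{equation}\label{eq-bal}
\textstyle\sum_ln_l\phi_l=0,\qquad \sum_ln_l\psi_l=0.99-q_1\ge\epsilon .
\end{equation}
Hence every $\phi_l$ equals $\pm1$, and the signs form a partition. Conversely, a partition gives a power flow solution with $y=j$ and $q_1=0.98$. Its leaf voltages are within $0.021$ of $v^*$, and $f\le2\xi^2$, so it is feasible. This proves the first claim.

For the second claim take $\mathcal C_l=0$ and $\Psi(y)=|y-j|$. If a feasible point has $|y-j|\le\eta$, then $v_1$ and $S_1^b$ differ from the above values by $O(\eta)$, with absolute constants. For fixed $p_l$, the solution of \eqref{eq-leaf} with $\phi_l^2+\psi_l^2<2.25$ is Lipschitz in $v_1\in[0.9,1.1]$, again with an absolute constant. After replacing $v_1$ by $v^*$ in \eqref{eq-leaf}, relations \eqref{eq-bal} thus hold up to $O(\eta)$. It follows that $\sum_ln_l(1-|\phi_l|)=O(\eta)$, and then that $\sum_l\pm n_l=O(\eta)$ for the signs of the $\phi_l$.

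If there is no partition, every signed sum has modulus at least $1/N$. So either $J^\star=0$ or $J^\star$ is at least an absolute constant times $1/N$. Finally, $\Theta$ can be taken polynomial in $L$, by $n_l\ge1/(2L)$ and the bounds in the proof of Proposition~\ref{prop-family}. An algorithm as in the statement would therefore decide \textsc{Partition} in polynomial time.
\end{IEEEproof}

\section{Discussion}

The operating points that the AR-OPF loses are recovered by moving its lower bound on the currents, and exactness survives this change. When \eqref{C3} and \eqref{C4} hold and the cost increases with the active import, the anchor is the only modification needed. Otherwise the program is also modified through $\Dt$ and $w$, and we make no claim that the unmodified AR-OPF is exact. Both corrections vanish at the point \eqref{eq-self}, so they do not displace the global optimum.

The results have three limitations. First, \eqref{M} and $\mathcal Z(\mathcal A)\neq\emptyset$ are assumptions not made in \cite{liu}. They require operating margins of the order of the losses, and the second also requires flexibility in both active and reactive power. Items 1)--3) of Theorem~\ref{thm-main} and Item 1) of Theorem~\ref{thm-FR} do not use them. Second, the polynomial in Lemma~\ref{lem-grid} has high degree and depends on the magnitudes of the data. Anchors supplied by a local solver retain the exactness and feasibility guarantees, but not the approximation bounds. Third, the paper is analytical, and the methods have not been tested on benchmark networks.

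\section{Conclusion}

This paper extended the exactness theory of the AR-OPF to a family of anchored cone programs, under the standard shunt condition. When $\rho(\mathbf E)<1/2$, these programs, with admissible parameters, are exact for arbitrary convex exchange costs, and one of them attains the global optimum of the original OPF. With no condition on $\mathbf E$, they cover the AC flexibility region by explicit convex sets. When one further cone program is strictly feasible, the region is star-shaped, and its largest convex subset can be approximated in area to any prescribed accuracy. Open questions include a practical method for selecting anchors and an extension to many time periods, for which the direct analogue of \eqref{eq-Z} has exponential size.

\end{document}
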